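# Smooth taut strings in linear time: the complexity of least squares with convex difference penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

For observations $y_1,\dots,y_n$ with range $R$ we study the cost of computing the minimiser $\tilde f$ of
$$\sum_{i=1}^n (y_i-f_i)^2+\sum_{i=1}^{n-1}\lambda_i g_i(f_{i+1}-f_i),$$
where the $g_i$ are arbitrary closed convex functions that are minimal at zero. Counting exact real arithmetic operations and evaluations of the generalised inverses of the $g_i'$, we show that

- every coordinate of $\tilde f$ can be computed to within $\varepsilon\le R/2$, deterministically, in $O(n\log(R/\varepsilon))$ operations, with an absolute but very large constant;
- this order is optimal among all algorithms, randomised or not, that access the penalties only by evaluation, once $R/\varepsilon$ exceeds an absolute constant.

The upper bound covers the smooth taut string, with or without monotonicity constraints. For that functional and equally spaced time points in $[0,1]$, the bound of Kovac (2007) at fixed precision is $O(n^2)$.

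*Key words:* Nonparametric regression, taut string, convex penalty, computational complexity, maximum norm.

## 1 Penalised regression and complexity

### 1.1 Introduction

Many smoothers of a sequence $y_1,\dots,y_n$ minimise a functional
$$T(f)=\sum_{i=1}^n (y_i-f_i)^2+\sum_{i=1}^{n-1}\lambda_i g_i(f_{i+1}-f_i) \tag{1}$$
with $\lambda_i>0$ and convex $g_i$. The choice $g_i(x)=|x|$ gives the taut string, whose fits are piecewise constant. To obtain smooth fits at time points $t_1<\dots<t_n$, Kovac (2007) proposed
$$g_i(x)=\sqrt{(t_{i+1}-t_i)^2+x^2}. \tag{2}$$

For strictly convex penalties the optimality conditions determine $f_2,\dots,f_n$ recursively from $f_1$, which suggests bisection on $f_1$. The recursion is unstable, however. If $\lambda_ig_i(x)=x^2$, the errors satisfy $e_{k+1}=e_k+\sum_{i\le k}e_i$, so they at least double at each step. Of the order of $n$ bisections are then needed to control $f_n$.

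Kovac therefore refines intervals for all coordinates simultaneously. His Lemma 2 bounds the cost at fixed precision by $O(n/\log(1+\mu_n))$, where $\mu_n$ is the smallest derivative of the functions $(g_i')^{-1}$. For (2) with $t_i=i/n$ we have $\mu_n=1/n$, so the bound is quadratic.

We remove the dependence on the penalties altogether. For closed convex $g_i$ that are minimal at zero, $O(n\log(R/\varepsilon))$ real arithmetic operations and evaluations of the inverse derivatives give every coordinate to within $\varepsilon$ (Theorem 1). Neither smoothness nor strict convexity is needed. There is no factor $\log n$, although the error is measured in the maximum norm, which is the norm that controls the height of a narrow peak. A matching lower bound holds for penalties given by evaluation (Theorem 2).

These are statements about worst-case order. The constant in our algorithm is very large, and we make no claim about its practical speed.

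### 1.2 Previous work

For total variation penalties, (1) can be minimised exactly in linear time (Davies and Kovac, 2001; Johnson, 2013). Dümbgen and Kovac (2009) and Kolmogorov et al. (2016) treat other data terms. These methods use the piecewise linear form of the penalty.

For general convex penalties, the closest work besides Kovac (2007) is that of Lu and Hochbaum (2022), who also allow general convex data terms. Their general algorithm is quadratic in $n$ up to logarithmic factors, as is that of Ahuja et al. (2003) when specialised to a path. Their faster method for differentiable data terms and strictly convex penalties uses bisection on $f_1$. As the example above shows, accuracy in $f_1$ does not by itself give accuracy in the other coordinates.

General convex optimisation comes closer to linear time.

- Chen et al. (2022) solve convex flow problems on sparse graphs to high accuracy in time $n^{1+o(1)}$, given self-concordant barriers and suitable bounds on the data.
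- For a sum of $n$ Lipschitz convex functions of boundedly many variables each, Dong et al. (2022) reach relative accuracy $\varepsilon$ in the objective with $O(n\log(n/\varepsilon))$ subgradient evaluations. Their running time has a further polynomial factor. They also give a lower bound of order $n\log(1/\varepsilon)$ for such sums.
- The dual of (1) is a discrete semilinear boundary value problem. Park (2023) and Loisel (2023) study Schwarz and multigrid methods for nonlinear elliptic problems.

We know of no earlier bound of order $n\log(R/\varepsilon)$ for all coordinates that is uniform in the penalties.

Several of our ingredients are standard. They are halving the error in stages (Hochbaum and Shanthikumar, 1990), coarse grids (Brandt, 1977), doubling searches (Bentley and Yao, 1976), and dynamic programming with piecewise linear functions (Johnson, 2013; Kolmogorov et al., 2016). Our Lemma 2 is a discrete maximum principle related to Lemma 1 of Kovac (2007). The new parts are the sweep of Section 2.3 and its repetition in Section 2.4.

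Section 2 describes the algorithm and Section 3 states the lower bound. Section 4 gives three applications. All proofs are in Section 5.

## 2 A linear-time method

### 2.1 The functional

Call $\phi:\mathbb R\to[-\infty,\infty]$ *admissible* if it is nondecreasing and finite somewhere, and put
$$\phi[q]=\{d\in\mathbb R:\phi(q-)\le d\le\phi(q+)\}.$$
The maps $q\mapsto\phi[q]$ are exactly the subdifferentials of closed proper convex functions on $\mathbb R$, and this class is closed under inversion (Rockafellar, 1970, Theorem 24.3 and Corollary 23.5.1). We often use that
$$d\in\phi[q],\quad s<q<t\quad\Longrightarrow\quad \phi(s)\le d\le\phi(t). \tag{3}$$

Let $n\ge2$ and let the $g_i:\mathbb R\to(-\infty,\infty]$ be closed, proper and convex. There are admissible $\psi_i$ such that
$$d\in\psi_i[q]\iff 2q\in\lambda_i\,\partial g_i(d).$$
In the smooth, strictly convex case $\psi_i(q)=(g_i')^{-1}(2q/\lambda_i)$, with values $\pm\infty$ outside the range of $g_i'$. This is the function evaluated in Kovac's recursion.

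An *operation* is an exact arithmetic operation on real numbers, a comparison, or one evaluation of one $\psi_i$. We write $\|\cdot\|$ for the maximum norm and $R=\max y_i-\min y_i$. Logarithms in complexity bounds are to base 2. The first lemma collects standard facts.

**Lemma 1** *The functional (1) has a unique minimiser $\tilde f=S(y)$. For $f\in\mathbb R^n$ put $p_k=\sum_{i\le k}(f_i-y_i)$.*

*(i) $f=S(y)$ if and only if $p_n=0$ and $f_{k+1}-f_k\in\psi_k[p_k]$ for all $k<n$.*

*(ii) $\|S(y')-S(y)\|\le\|y'-y\|$ for all $y'$.*

*(iii) If $p_n=0$ and each $f_{k+1}-f_k$ is within $\zeta$ of a point of $\psi_k[p_k]$, then $\|f-S(y)\|\le2n\zeta$.*

*(iv) If each $g_i$ is minimal at zero, all coordinates of $S(y)$ lie in $[\min y_i,\max y_i]$.*

**Theorem 1** *There is a deterministic algorithm with the following properties. The implied constants are absolute.*

*(i) Given $z\in\mathbb R^n$ and $W>0$ with $\|z-\tilde f\|\le W$, it computes $z'$ with $\|z'-\tilde f\|\le W/2$ in $O(n)$ operations.*

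*(ii) If each $g_i$ is minimal at zero and $0<\varepsilon\le R/2$, it computes $f$ with $\|f-\tilde f\|\le\varepsilon$ in $O(n\log(R/\varepsilon))$ operations and $O(n)$ storage.*

### 2.2 Strings

Fix admissible functions $\phi_0,\dots,\phi_n$. Take integers $0\le a<b\le n$ and real numbers $\rho>0$, $c$, $\beta$. The *string problem* $P(a,b,\rho;c,\beta)$ asks for *heights* $q_a,\dots,q_b$ and *slopes* $x_a,\dots,x_{b+1}$ with
$$\begin{aligned}
&q_a=c+\rho x_a, && q_i=q_{i-1}+x_i\quad(a<i\le b),\\
&x_{b+1}=\beta, && x_{i+1}-x_i\in\phi_i[q_i]\quad(a\le i\le b).
\end{aligned}\tag{4}$$
Its *size* is $m=b-a$ and its *free* slopes are $x_{a+1},\dots,x_b$. Intervals of indices consist of integers. For $a\le s<t\le b$ and any $\rho'>0$, the restriction of a solution to $[s,t]$ solves
$$P(s,t,\rho';\,q_s-\rho'x_s,\,x_{t+1}). \tag{5}$$

**Lemma 2** *Every string problem has a unique solution. Let $(q,x)$ and $(q',x')$ solve $P(a,b,\rho;c,\beta)$ and $P(a,b,\rho;c',\beta')$, and put $u=q'-q$, $v=x'-x$.*

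*(i) If $c'\ge c$ and $\beta'\ge\beta$, then $u\ge0$ and*
$$-(c'-c)/\rho\le v_a\le v_{a+1}\le\dots\le v_{b+1}=\beta'-\beta .$$
*In particular $u$ is convex.*

*(ii) In all cases $|v_i|\le|c'-c|/\rho+|\beta'-\beta|$ for $a\le i\le b+1$.*

Theorem 1(i) reduces to one string problem. Put $\sigma_k=\sum_{i\le k}(z_i-y_i)$ and
$$\phi_k(q)=\frac{\psi_k(\sigma_k+2Wq)-(z_{k+1}-z_k)}{2W}\qquad(0<k<n).$$
Let $\phi_0$ equal $-\infty$, $0$ and $+\infty$ to the left of, at, and to the right of the point $0$. Define $\phi_n$ in the same way with the point $-\sigma_n/(2W)$. By Lemma 1(i), the solution of $P(0,n,1;0,0)$ has slopes
$$x_0=x_{n+1}=0,\qquad x_i=\frac{\tilde f_i-z_i}{2W}\in[-\tfrac12,\tfrac12]\quad(1\le i\le n). \tag{6}$$
It suffices to find all of them to within $1/4$.

Heights can be approximated on a coarse grid, but only to an accuracy proportional to the size of the problem.

**Lemma 3** *Suppose that all slopes of the solution of (4) lie in $[-5,5]$, and let $0<\alpha\le1$. Then all heights can be computed to within $\alpha m$ in $O(m\alpha^{-3}+m\log(2+\rho/m))$ operations.*

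### 2.3 A sweep that determines a fixed proportion of the slopes

We enclose the unknown string between two other strings. Where these are close, we learn its height. Where they are apart, we can compute a curve strictly between them, and evaluating the $\phi_i$ on this curve gives the increments of the slopes with a bounded total error. To recover slopes we need both kinds of information at the same place. The sweep varies its scale until this happens.

Let $P(a,b,\rho;c,\beta)$ have a solution $(q,x)$ with all $|x_i|\le1$. Fix a power of two $N\ge8$ and put $\eta=N^{-2}$.

A *probe* consists of two string problems $P^-,P^+$ and a tolerance $e$. Using Lemma 3 we compute approximations $\hat q^\pm$ to their heights $q^\pm$, with error at most $e$, and set
$$r=(\hat q^++\hat q^-)/2,\qquad \hat u=\hat q^+-\hat q^-.$$
An index $i$ is *narrow* if $\hat u_i\le2e$, and *wide* otherwise. We use two kinds of probes.

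- The *initial probe* has $P^\pm=P(a,b,\rho;c\pm\rho/N,\beta)$ and $e=\eta m/32$.
- The *probe at $(s,L,\gamma)$* has $P^\pm=P(s,t,w;\gamma\pm2w,\beta^\pm)$ and $e=w/4$. Here $w=\eta L$ and $t=\min(s+L,b)$. We take $\beta^\pm=\pm1$ if $t<b$, and $\beta^\pm=\beta$ if $t=b$. We call $L$ the *scale*.

The sweep *reports* estimates $\hat x_i$ of some free slopes, as follows.

**(I)** Run the initial probe. If every index in $[a,a+m/2]$ is wide, put $\hat x_a=(r_a-c)/\rho$ and $\hat x_{i+1}=\hat x_i+\phi_i(r_i)$ for these indices. Report the estimates on $(a,a+\lfloor m/2\rfloor+1]$ and stop.

**(II)** Otherwise choose a narrow $s\in[a,a+m/2]$ and put $\gamma=r_s$. Let $L$ be the smallest power of two with $L\ge4N$ and $L>m/16$.

**(III)** Run the probe at $(s,L,\gamma)$. If $s+L\ge b$, put $j=b$. Otherwise let $j$ be a narrow index in $(s+L/2,s+L]$. If there is none, double $L$ and repeat (III).

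**(IV)** We say that the sweep *moves* over $(s,j]$. If $L=4N$, report $\hat x_i=r_i-r_{i-1}$ for all $i\in(s,j]$. If $L$ has just been doubled, report the accepted pieces described below.

**(V)** If $j=b$, stop. Otherwise replace $(s,L,\gamma)$ by $(j,\max(L/2,4N),r_j)$ and go to (III).

Suppose that $L$ has just been doubled in (IV). Let $r'$ and $\hat u'$ belong to the preceding probe, which had scale $L/2$. Put
$$\ell=L/(4N),\qquad s_k=s+L/4+k\ell\quad(0\le k\le N).$$
For $2\le k\le N-1$, the *piece* $(s_{k-1},s_k]$ is *accepted* if
$$\hat D_k:=\frac{\hat u'_{s_{k+1}}-\hat u'_{s_k}-\hat u'_{s_{k-1}}+\hat u'_{s_{k-2}}}{\ell}\le\frac{52}{N}. \tag{7}$$
On an accepted piece we report the numbers determined by
$$\hat x_{i+1}-\hat x_i=\phi_i(r'_i)\quad(s_{k-1}<i<s_k),\qquad \sum_{s_{k-1}<i\le s_k}\hat x_i=r_{s_k}-r_{s_{k-1}}. \tag{8}$$

At the right end $t$ of each reported interval we also record a height estimate $\bar q_t$. In (IV) it is $r_t$, and in (I) it is $c+\rho\hat x_a+\sum_{a<i\le t}\hat x_i$. For a maximal interval $I=(s,t]$ of reported indices, put $\rho_I=|I|$ if $s>a$, and $\rho_I=|I|+\rho$ if $s=a$.

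**Lemma 4** *Suppose that all $|x_i|\le1$, and put $\nu=88/N$. The sweep takes $O(mN^7+m\log(2+\rho/m))$ operations. It reports at least $m/64$ free slopes, each with error at most $\nu$. For every maximal reported interval $I=(s,t]$ we have $|\bar q_t-q_t|\le\nu\rho_I$.*

### 2.4 The algorithm

We use the reported values as boundary data and repeat the sweep on the remaining gaps, with increasing accuracy. Start with a list containing only $P(0,n,1;0,0)$. For $k=1,2,\dots$, until the list is empty, carry out the following round.

**(A)** Let $N_k$ be the smallest power of two with $N_k\ge2112k^2$. Sweep each problem $P(a,b,\rho;c,\beta)$ on the list with $N=N_k$, and store the reported slopes as final.

**(B)** Replace that problem by one problem $P(s,t,\rho';c',\beta')$ for each maximal interval $(s,t]$ of unreported free indices. The data are chosen as follows.

- If $t=b$ then $\beta'=\beta$. Otherwise $\beta'=\hat x_{t+1}$.
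- If $s=a$ then $(\rho',c')=(\rho,c)$. Otherwise $\rho'=\rho_I$ and $c'=\bar q_s-\rho'\hat x_s$, where $I$ is the maximal reported interval ending at $s$.

The output is $z_i'=z_i+2W\hat x_i$. The errors of the rounds are summable. The cost per slope grows polynomially in $k$, while the number of remaining slopes decreases geometrically.

### 2.5 Monotonicity constraints

For the penalty (2),
$$\psi_i(q)=\frac{2q\,(t_{i+1}-t_i)}{\sqrt{\lambda_i^2-4q^2}}\qquad(|q|<\lambda_i/2),$$
and $\psi_i(q)=\pm\infty$ for $\pm q\ge\lambda_i/2$. A constraint $f_{i+1}\ge f_i$ is imposed by setting $g_i=\infty$ on $(-\infty,0)$, which replaces $\psi_i$ by $\max(\psi_i,0)$. The opposite constraint gives $\min(\psi_i,0)$. The modified penalties are still minimal at zero. Theorem 1 therefore applies to the smooth taut string with any prescribed pattern of increase and decrease.

## 3 A lower bound

A *query* returns, for one index $i$ and one real argument, the value of $g_i$, of one of its derivatives, or of $(g_i')^{-1}$.

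**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge2$ and $R/\varepsilon\ge C_0$. There are data $y$ of range $R$, parameters $\lambda_i>0$, and a finite family of penalties $(g_1,\dots,g_{n-1})$ with*
$$g_i\in C^\infty,\qquad g_i(0)=g_i'(0)=0,\qquad \tfrac12\le g_i''\le\tfrac32,$$
*for which the following holds. Suppose that a possibly randomised algorithm learns which member of the family is given only through queries. If for every member it returns $f$ with $\|f-\tilde f\|\le\varepsilon$ with probability at least $1/2$, then it makes at least $c_0\,n\log(R/\varepsilon)$ queries in the worst case.*

The proof uses nested perturbations in the manner of Nemirovsky and Yudin (1983). They are arranged so that the inverse derivative reveals no more than the derivative does.

## 4 Further applications

### 4.1 Other data terms

Theorem 1(i) can be used inside forward–backward splitting (Lions and Mercier, 1979). The resulting bound covers weighted least squares with comparable weights.

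**Corollary 1** *Let each $g_i$ be minimal at zero and let $0<\varepsilon\le R/2$. Replace $(y_i-f_i)^2$ in (1) by $h_i(f_i)$, where $h_i'(y_i)=0$ and all difference quotients of $h_i'$ lie in $[1,\kappa]$ for a known $\kappa$. Count an evaluation of $h_i'$ as one operation. Then the minimiser can be computed to within $\varepsilon$ in $O(n\kappa\log(2\kappa)\log(R/\varepsilon))$ operations.*

### 4.2 Penalties without an explicit inverse derivative

**Corollary 2** *Let the $g_i$ be finite, convex and minimal at zero, and let $0<\varepsilon\le R/2$. Suppose that their right derivatives can be evaluated in place of the $\psi_i$. Then $\tilde f$ can be computed to within $\varepsilon$ in $O(n\log n\,\log(R/\varepsilon))$ operations.*

### 4.3 The smooth taut string at high precision

Theorem 2 does not apply to a penalty given by a formula. For (2) the computation can be finished by Newton's method.

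**Corollary 3** *Consider the penalties (2) without constraints. Let $\delta=\min_i(t_{i+1}-t_i)$ and $0<\varepsilon\le R/4$, and count a square root as one operation. Uniformly in the $\lambda_i$, the minimiser can be computed to within $\varepsilon$ in*
$$O\big(n\log(2+nR/\delta)+n\log\log(R/\varepsilon)\big)$$
*operations.*

## 5 Proofs

### 5.1 Proof of Lemma 1

The functional is closed, proper and strongly convex, so it has a unique minimiser.

(i) Use the coordinates $f_n$ and $d_k=f_{k+1}-f_k$. The penalty is separable in them, and the sum of squares has partial derivatives $2p_n$ and $-2p_k$.

(ii) Let $f=S(y)$ and $f'=S(y')$, with partial sums $p$ and $p'$, where $p_0=p_0'=0$. Let $[j,k]$ be a maximal interval on which $f'-f$ equals its maximum $M$.

If $j>1$, then $f'_j-f'_{j-1}>f_j-f_{j-1}$, so $p'_{j-1}\ge p_{j-1}$ by (i) and (3). The last inequality also holds for $j=1$. In the same way $p'_k\le p_k$. Hence $\sum_{i=j}^k\big(M-(y'_i-y_i)\big)\le0$, and $M\le\|y'-y\|$. Now exchange $y$ and $y'$.

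(iii) Choose $f'$ with $f_1'=f_1$ whose differences lie in the sets $\psi_k[p_k]$ and are within $\zeta$ of those of $f$. Then $\|f'-f\|\le n\zeta$, and $f'=S(y+f'-f)$ by (i). Apply (ii).

(iv) Truncating $f$ to $[\min y_i,\max y_i]$ increases no term of (1). ∎

### 5.2 Proof of Lemma 2

Choose closed proper convex $\Phi_i$ with $\partial\Phi_i(q)=\phi_i[q]$. Then (4) is the optimality condition for
$$\frac{(q_a-c)^2}{2\rho}+\frac12\sum_{i=a+1}^b(q_i-q_{i-1})^2+\sum_{i=a}^b\Phi_i(q_i)-\beta q_b .$$
This function is closed, proper and strongly convex, which gives existence and uniqueness.

(i) Suppose that $\min u<0$, and let $j$ be the first index at which the minimum is attained. Then $v_j<0$; for $j=a$ this follows from $\rho v_a=u_a-(c'-c)$. Also $v_{j+1}\ge0$; for $j=b$ this follows from $\beta'\ge\beta$. But $q'_j<q_j$ and (3) give $v_{j+1}\le v_j$, a contradiction. Thus $u\ge0$, and so $v_a\ge-(c'-c)/\rho$.

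If $u_i>0$, then (3) gives $v_{i+1}\ge v_i$. If $u_i=0$, then $u\ge0$ and the boundary conditions give $v_i\le0\le v_{i+1}$. Hence $v$ is nondecreasing.

(ii) Change $c$ and $\beta$ one at a time and apply (i). ∎

### 5.3 Proof of Lemma 3

Put $d_i=x_{i+1}-x_i$. Since $|d_i|\le10$, we may truncate the values of each $\phi_i$ to $[-10,10]$ and still have $d_i\in\phi_i[q_i]$.

*Locating the string.* Let
$$H(t)=(t-c)/\rho+\sum_{i=a}^b\phi_i(t)-\beta .$$
We have $(q_a-c)/\rho+\sum_id_i=\beta$. By (3), $H(t)>0$ for $t>\max q_i$ and $H(t)<0$ for $t<\min q_i$.

Start from $t_\pm=c\pm5\rho$. Replace $t_+$ by the midpoint if $H\ge0$ there, and otherwise replace $t_-$. This preserves $t_-\le\max q_i$ and $t_+\ge\min q_i$. After $O(\log(2+\rho/m))$ steps, each of cost $O(m)$, we have $t_+-t_-\le m$. As $\max q_i-\min q_i\le5m$, all heights lie in $[t_--5m,t_++5m]$.

*A coarse problem.* Put $h=\alpha m/11$. Take a grid of mesh $h$ with $O(1/\alpha)$ points that extends strictly beyond both ends of this interval. Let $\pi(t)$ be the largest grid point not exceeding $t$, or the lowest grid point if there is none. By (3),
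$$\phi_i(\pi(t))\ge d_i\ \text{ if }t>q_i+h,\qquad \phi_i(\pi(t))\le d_i\ \text{ if }t<q_i-h. \tag{9}$$

Choose knots $a=i_0<\dots<i_K=b$ at distance $\lceil h\rceil$, the last distance possibly being smaller. Then $K=O(1/\alpha)$. Let $\omega_j$ be the piecewise linear hat function on $[a,b]$ that is $1$ at $i_j$ and $0$ at the other knots. If $\omega_j(i)>0$, then $|i-i_j|<h$ and hence $|q_i-q_{i_j}|\le5h$.

The nondecreasing step functions $F_j(t)=\sum_i\omega_j(i)\phi_i(\pi(t))$ can all be tabulated in $O(m/\alpha)$ operations. Consider the system
$$Q_0=c+\rho\xi_0,\quad Q_j=Q_{j-1}+(i_j-i_{j-1})\xi_j,\quad \xi_{K+1}=\beta,\quad \xi_{j+1}-\xi_j\in F_j[Q_j]. \tag{10}$$

*Solving it.* Put $Z_0(\xi)=c+\rho\xi$. Given an increasing piecewise linear bijection $Z_j$ of $\mathbb R$, let $Y_j(\xi)$ be the unique $t$ with $\xi\in Z_j^{-1}(t)+F_j[t]$. The function $Y_j$ is continuous, nondecreasing and piecewise linear, and has at most $O(1/\alpha)$ more breakpoints than $Z_j$. For $j<K$ put
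$$Z_{j+1}(\xi)=Y_j(\xi)+(i_{j+1}-i_j)\xi,$$
which is again an increasing piecewise linear bijection.

Starting from $\xi_{K+1}=\beta$, the substitutions $Q_j=Y_j(\xi_{j+1})$ and $\xi_j=Z_j^{-1}(Q_j)$ solve (10). Each function has $O(\alpha^{-2})$ breakpoints, so the total cost is $O(\alpha^{-3})$.

*The error.* Put $Q_j^*=q_{i_j}$, and define $\xi_j^*$ from $Q^*$ by the first three relations in (10). Summation by parts gives
$$\xi^*_{j+1}-\xi^*_j=\sum_i\omega_j(i)d_i\qquad(0\le j\le K).$$
Suppose that $\max(Q-Q^*)>6h$, and let $j$ be the first index attaining the maximum. Then $\xi_j>\xi_j^*$ and $\xi_{j+1}\le\xi^*_{j+1}$. On the other hand, $Q_j>q_i+h$ whenever $\omega_j(i)>0$. By (9),
$$\xi_{j+1}-\xi_j\ge F_j(Q_j-)\ge\xi^*_{j+1}-\xi^*_j,$$
a contradiction. The symmetric argument gives $Q-Q^*\ge-6h$.

Finally put $\hat q_i=Q_j$ for any $j$ with $\omega_j(i)>0$. The error is at most $11h=\alpha m$. ∎

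### 5.4 Proof of Lemma 4

For any probe, let $(q^\pm,x^\pm)$ be the exact solutions of $P^\pm$, and put $u=q^+-q^-$ and $v=x^+-x^-$. Write $d_i=x_{i+1}-x_i$, and define $d_i^\pm$ likewise.

*Step 1: the probes enclose the solution.* For the initial probe, the boundary data $(c,\beta)$ lie between those of $P^-$ and $P^+$. Lemma 2 gives $|x^\pm_i-x_i|\le1/N$.

For a probe at $(s,L,\gamma)$, assume for the moment that
$$|q_s-\gamma|\le w=\eta L. \tag{11}$$
By (5), the restriction of $(q,x)$ solves $P(s,t,w;c^*,x_{t+1})$ with $|c^*-\gamma|\le2w$. These data again lie between those of $P^-$ and $P^+$. Lemma 2(i) gives $|x_i^\pm-x_i|\le4$. Applied to $P^-$ and $P^+$, it also gives
$$-4\le v_i\le2,\qquad u_s=4w+wv_s\le6w. \tag{12}$$

For both kinds of probe we thus have $|x_i^\pm|\le5$, so Lemma 3 applies. By Lemma 2(i), $q^-\le q\le q^+$ and $d_i^-\le d_i\le d_i^+$. In particular $|r_i-q_i|\le u_i/2+e$. Since $\hat q_i^--e\le q_i\le\hat q_i^++e$,
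$$i\text{ narrow}\quad\Longrightarrow\quad u_i\le4e,\qquad |r_i-q_i|\le2e. \tag{13}$$

If $i$ is wide, then $r_i=\hat q_i^+-\hat u_i/2<\hat q^+_i-e\le q_i^+$, and similarly $r_i>q_i^-$. By (3), $\phi_i(r_i)\in[d_i^-,d_i^+]$. Therefore
$$i\text{ wide}\quad\Longrightarrow\quad q_i^-<r_i<q_i^+,\qquad|\phi_i(r_i)-d_i|\le v_{i+1}-v_i. \tag{14}$$

Assumption (11) now follows by induction. After (II) it holds by (13), because $2e=\eta m/16\le\eta L$. Doubling $L$ preserves it. Step (V) preserves it because $j$ is narrow and $2e=\eta L/2$.

*Step 2: termination in (I).* Here $v\le0$ and $u_a=\rho(2/N+v_a)$. Both $r_a$ and $q_a$ lie in $[q_a^-,q_a^+]$, so $|\hat x_a-x_a|\le2/N+v_a$. Adding the bounds (14) gives
$$|\hat x_i-x_i|\le2/N+v_i\le2/N$$
for all computed slopes. The height estimate has error at most $(2/N)(\rho+t-a)$, and at least $m/2$ free slopes are reported.

In Steps 3 and 4 we assume that the sweep passes to (II).

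*Step 3: accuracy of a move.* We claim that every move satisfies
$$|r_i-q_i|\le4\eta L\qquad(s\le i\le j). \tag{15}$$
If $j=b$, then $\beta^+=\beta^-$, so $v\le0$ and $u\le u_s\le6w$. If $j<b$, then $u_j\le w$ by (13). Convexity and (12) then give $u\le6w$ on $[s,j]$. In both cases $|r_i-q_i|\le3w+w/4$, which proves (15).

If $L=4N$, the heights therefore have error at most $16/N$, and the reported slopes have error at most $32/N$.

Now suppose that $L$ has just been doubled, and let $u',v'$ belong to the preceding probe. All indices in $(s_0,s_N]=(s+L/4,s+L/2]$ are wide for that probe. Since $j>s+L/2$, the bound (15) holds on $[s_0,s_N]$. Its right-hand side equals $16\ell/N$.

Let $V_k$ be the mean of $v'$ on $(s_{k-1},s_k]$, so that $V_k=(u'_{s_k}-u'_{s_{k-1}})/\ell$. Put $D_k=V_{k+1}-V_{k-1}$. Since $v'$ is nondecreasing with values in $[-4,2]$,
$$D_k\ge0,\qquad\sum_{k=2}^{N-1}D_k=V_N+V_{N-1}-V_2-V_1\le12 .$$
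The preceding probe had tolerance $\eta L/8=\ell/(2N)$, so $|\hat D_k-D_k|\le4/N$. By (7), a rejected piece has $D_k>48/N$. Hence fewer than $N/4$ pieces are rejected, and at least $N-2-N/4\ge N/2$ are accepted. The move thus reports at least $L/8$ slopes, all with indices in $(s,j]$.

On an accepted piece $D_k\le56/N$. Put $E_i=\hat x_i-x_i$. For $i<i'$ in the piece, (8), (14) and the monotonicity of $v'$ give
$$|E_{i'}-E_i|\le v'_{i'}-v'_i\le D_k .$$
By (8) and (15), the mean of $E$ over the piece is at most $32/N$ in absolute value. Hence $|E_i|\le88/N=\nu$.

For both types of reporting move, the height error at the right end of a reported interval is at most $16/N$ times the length of that interval. This implies the stated bound for maximal reported intervals.

*Step 4: the number of reported slopes.* Call a move *productive* if its scale is $4N$ or has just been doubled. An unproductive move either comes from the first probe after (II), or directly follows a move of twice its scale. The moves therefore fall into groups of three types.

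- The unproductive moves before the first productive one. If there are any, the initial scale exceeds $4N$ and so is at most $m/8$. Together they cover at most $m/4$ indices.
- A productive move of scale $L>4N$, together with the unproductive moves directly following it. This group covers at most $2L$ indices and reports at least $L/8$.
- A single move of scale $4N$, which reports every index it covers.

The moves cover disjoint intervals with at least $m/2$ indices in total. So at least $(m/2-m/4)/16=m/64$ slopes are reported.

*Step 5: the cost.* By Lemma 3 with $\alpha=\eta/32$, the initial probe costs $O(mN^6+m\log(2+\rho/m))$. For a probe of scale $L$ and size $m'\le L$ we take $\alpha=\eta/4$. Including any reports, its cost is
$$O\big(m'N^6+m'\log(2+L/m')\big)=O(LN^6).$$

The scale is doubled only when $L<m$, so no scale exceeds $\max(4N,2m)$. Every move except the last covers more than $L/2$ indices. The probes that end in a doubling directly before a move of scale $L$ have total scale less than $L$. Thus the sweep terminates, and the sum of all scales is $O(m+N)$. These probes cost $O(mN^7)$ in total. ∎

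### 5.5 Proof of Theorem 1

Put $\nu_k=88/N_k\le1/(24k^2)$. Then $3\sum_k\nu_k\le\pi^2/48<1/4$.

*Accuracy.* We claim that, at the start of round $k$, every slope of every listed problem is within $3\sum_{j<k}\nu_j$ of the slope in (6) with the same index. This is trivial for $k=1$. If it holds for $k$, then all these slopes lie in $[-1,1]$, so Lemma 4 applies.

Consider a new problem $P(s,t,\rho';c',\beta')$, and let $(q,x)$ solve its parent. By (5), the restriction of $(q,x)$ solves the problem with the same $s,t,\rho'$ and the data $c^*=q_s-\rho'x_s$, $\beta^*=x_{t+1}$. Lemma 4 and the choices in (B) give
$$|c'-c^*|/\rho'\le2\nu_k,\qquad|\beta'-\beta^*|\le\nu_k .$$
By Lemma 2(ii), the slopes change by at most $3\nu_k$. This proves the claim.

A slope reported in round $k$ thus differs from (6) by at most $\nu_k+3\sum_{j<k}\nu_j<1/4$. Each free index is either reported or passed on to exactly one new problem. On termination we therefore have $\|z'-\tilde f\|\le W/2$.

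*Cost.* Let $M_k$ be the total size of the problems in round $k$. By Lemma 4, $M_k\le(63/64)^{k-1}n$, so the algorithm terminates.

When a problem is replaced, each maximal reported interval contributes its length to at most one new $\rho'$. The old $\rho$ contributes at most once: directly if the index $a+1$ is unreported, and otherwise through the reported interval containing $a+1$. Hence the sum of $\rho+m$ over the list never increases, and it is at most $n+1$.

Since $\log(2+t)=O(\sqrt{1+t})$ for $t\ge0$, the Cauchy–Schwarz inequality gives, in round $k$,
$$\sum m\log(2+\rho/m)=O\Big(\sum\sqrt{m(m+\rho)}\Big)=O\big(\sqrt{M_kn}\big).$$
As $N_k=O(k^2)$, the total number of operations is
$$O\Big(\sum_{k\ge1}\big(k^{14}M_k+\sqrt{M_kn}\,\big)\Big)=O(n).$$
This proves (i).

For (ii), start with $z=y$ and $W=R$, as Lemma 1(iv) allows. Apply (i) $\lceil\log(R/\varepsilon)\rceil$ times. Each application uses $O(n)$ storage, which can be reused. ∎

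### 5.6 Proof of Theorem 2

Multiplying $y$ and $\varepsilon$ by $A>0$ and replacing $g_i(x)$ by $A^2g_i(x/A)$ gives an equivalent problem. So we may assume $R=4$.

*The penalties.* Fix $\theta\in(0,1/4]$ and a $C^\infty$ function $\chi$ supported in $(-1,1)$ such that $\int\chi=0$, $|\chi'|\le1/2$, and $\chi=\theta$ on $[-\theta,\theta]$. A small multiple of a smooth function with this support, integral zero and value $1$ on $[-1/4,1/4]$ will do.

Put $r_j=(\theta/4)^{j-1}$, and let $k$ be the largest integer with $r_{k+1}>\varepsilon$. For large $C_0$ we have $k\ge2$ and $k=\Omega(\log(R/\varepsilon))$. For a word $s\in\{-1,1\}^k$ define
$$d_1=2,\qquad d_{j+1}=d_j-s_j\theta r_j/2,\qquad I_j=[d_j-r_j,d_j+r_j]\subset\mathbb R,$$
$$g_s(0)=0,\qquad g_s'(x)=x+\sum_{j=1}^ks_jr_j\,\chi\Big(\frac{x-d_j}{r_j}\Big).$$

The interval $I_{j+1}$ depends only on $s_1,\dots,s_j$. It lies in the part of $I_j$ where the $j$th summand equals $s_j\theta r_j$, and the two values of $s_j$ give disjoint intervals. At each point at most one summand has a nonzero derivative, so $1/2\le g_s''\le3/2$. Also $g_s'(0)=0$.

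On $I_j$ the first $j-1$ summands add up to $4-2d_j$. Consequently
$$g_s'(I_j)=4-I_j\quad(j\le k+1),\qquad g_s'(d_{k+1})=4-d_{k+1}. \tag{16}$$

*The instances.* Let $y=(0,4,0,4,\dots)$. For odd $i$ take $\lambda_i=1$ and $g_i=g_s$, with a separate word $s$ for each such $i$. For even $i$ take $\lambda_i=\lambda$ and $g_i(x)=x^2/2$. This gives $2^B$ instances, where $B=k\lfloor n/2\rfloor$.

For $\lambda=0$ the problem splits into pairs. The optimal difference $d$ within a pair solves $d+g_s'(d)=4$, so $d=d_{k+1}$ by (16). Distinct words give disjoint intervals $I_{k+1}$ with centres at least $4r_{k+1}>4\varepsilon$ apart. The minimisers of distinct instances are therefore more than $2\varepsilon$ apart.

The family is finite and the minimisers are continuous in $\lambda$. So the same separation holds for a small $\lambda>0$, which we fix. Any output is then correct for at most one instance.

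*What a query reveals.* Queries at even indices reveal nothing. To a query at an odd index attach a point $x$. This is the argument itself for $g_s$ or a derivative, and $4-p$ for $(g_s')^{-1}(p)$.

The words $(w_1,\dots,w_j)$ whose interval $I_{j+1}$ contains $x$ are prefixes of one another. Extend the longest of them, or the empty word, by a fixed rule to a word $w$ of length $k$.

If $s$ first differs from $w$ at position $j$, then $x$ lies outside the interval $I_{j+1}$ of $s$. The summands after the $j$th are supported in that interval and have integral zero, so they do not affect the answer. For inverse queries this follows from (16). The answer is thus determined by the query and the length of the common prefix of $s$ and $w$.

*Counting.* Consider a deterministic algorithm that makes $Q$ queries and is told these lengths. At each stage it knows a prefix of each word. Encode a query by $0$ if the length it will be told is already determined. Otherwise encode it by the number of symbols beyond the known prefix on which $s$ and $w$ agree before their first difference.

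The known prefix grows by at least this number. So a run is determined by $Q$ nonnegative integers with sum at most $B$. The number of possible outputs is therefore at most
$$\binom{B+Q}{Q}\le(4/3)^B\,4^Q .$$

Given a randomised algorithm as in the theorem, we can fix its random choices so that it is correct on at least half of the instances. Then $(4/3)^B4^Q\ge2^{B-1}$. Since $B\ge2$, this gives $Q=\Omega(B)=\Omega(n\log(R/\varepsilon))$. ∎

### 5.7 Proofs of the corollaries

*Corollary 1.* Let $S$ refer to the parameters $2\lambda_i/\kappa$, and put $M(z)=S\big((z_i-h_i'(z_i)/\kappa)_{i}\big)$. By the optimality conditions, the required minimiser $f^*$ is a fixed point of $M$. By Lemma 1(ii), $M$ is Lipschitz with constant $1-1/\kappa$.

If $\|z-f^*\|\le W$, then $\|z-M(z)\|\le2W$. So $\lceil\log4\kappa\rceil$ applications of Theorem 1(i) give $M(z)$ to within $W/(2\kappa)$. The result is within $(1-1/(2\kappa))W$ of $f^*$. Truncation shows that $\|y-f^*\|\le R$, so $O(\kappa\log(R/\varepsilon))$ such steps suffice. ∎

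*Corollary 2.* Let $\|z-\tilde f\|\le W$. Then $\tilde f_{k+1}-\tilde f_k$ lies in the closed interval $J_k$ with centre $z_{k+1}-z_k$ and radius $2W$. Put a grid of mesh $\zeta=W/(16n)$ on $J_k$, including both endpoints. Let $\psi_k^\circ(q)$ be the largest grid point $d$ with $\lambda_kg_k'(d)\le2q$, or the lowest grid point if there is none.

The function $\psi_k^\circ$ is admissible, so it belongs to a closed proper convex penalty. Binary search evaluates it in $O(\log n)$ operations. Its one-sided limits are within $\zeta$ of those of $\psi_k$ truncated to $J_k$.

Apply Lemma 1(iii) to $\tilde f$ and the new penalties. It shows that their minimiser $f^\circ$ is within $W/8$ of $\tilde f$. Two applications of Theorem 1(i) give $f^\circ$ to within $9W/32$, and hence $\tilde f$ to within $W/2$. This costs $O(n\log n)$. Iterate from $z=y$ and $W=R$. ∎

*Corollary 3.* Theorem 1 gives accuracy $W_0=\min(R,\delta/(48n))$ in $O(n\log(2+nR/\delta))$ operations.

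Suppose that $\|z-\tilde f\|\le W\le W_0$. Put $e_k=z_{k+1}-z_k$ and $d_k=\tilde f_{k+1}-\tilde f_k$, so that $|d_k-e_k|\le2W$. For (2) we have $|g_k'''/g_k''|\le3/(2\delta)$. By the mean value theorem,
$$g_k'(d_k)=g_k'(e_k)+g_k''(e_k)(d_k+\zeta_k-e_k),\qquad|\zeta_k|\le2W\big(\exp(3W/\delta)-1\big)\le12W^2/\delta .$$

Replace each $g_k$ by its second-order Taylor polynomial at $e_k$. The new minimiser $z'$ solves a positive definite tridiagonal system, which takes $O(n)$ operations. Lemma 1(iii), applied to $\tilde f$ and the quadratic penalties, gives $\|z'-\tilde f\|\le24nW^2/\delta$.

Each step thus squares the quantity $24nW/\delta$, which is initially at most $1/2$. After $j$ steps the error is at most $2^{1-2^j}W_0$, so $O(\log\log(R/\varepsilon))$ steps suffice. ∎

## 6 Conclusions

For least squares with closed convex difference penalties that are minimal at zero, evaluations of the inverse derivatives give each further binary digit of the whole fit in $O(n)$ real operations. For penalties accessed only by evaluation, this order cannot be improved.

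The result concerns fixed parameters $\lambda_i$ and does not bound the number of rounds of local squeezing used to choose them. We leave open whether the same order can be reached with a moderate constant, and what the optimal order is for arbitrary convex data terms.

## References

Ahuja, R. K., Hochbaum, D. S. and Orlin, J. B. (2003). Solving the convex cost integer dual network flow problem. *Management Science*, 49:950–964.

Bentley, J. L. and Yao, A. C. (1976). An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5:82–87.

Brandt, A. (1977). Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation*, 31:333–390.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution (with discussion). *Annals of Statistics*, 29:1–65.

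Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S. and Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electronic Journal of Statistics*, 3:41–75.

Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862.

Johnson, N. A. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *Journal of Computational and Graphical Statistics*, 22:246–260.

Kolmogorov, V., Pock, T. and Rolínek, M. (2016). Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9:605–636.

Kovac, A. (2007). Smooth functions and local extreme values. *Computational Statistics and Data Analysis*, 51:5155–5171.

Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979.

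Loisel, S. (2023). Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS. arXiv:2306.10183.

Lu, C. and Hochbaum, D. S. (2022). A unified approach for a 1D generalized total variation problem. *Mathematical Programming*, 194:415–442.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, Chichester.

Park, J. (2023). Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: convergence rate independent of nonlinearity. arXiv:2308.09997.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.
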